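# The Delay of Fairness: Nearly Tight Bounds for Ethical Resource Allocation under Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that features products fairly must first learn what its consumer segments prefer, and recent simulations find that the benefits of fairness arrive well after its costs. We ask how soon those benefits can be delivered. With $K$ segments, independent arrivals, and stationary Bernoulli clicks, we compare the firm with an informed rival that knows every click-through rate up to a relabeling of the products. We construct one demographic-blind policy that, in every market, attains a $1-\varepsilon$ fraction of the expected proportional welfare that any rival attains after $t$ periods, once $O_\varepsilon(\kappa\log(2K)(t+K/\bar c))$ periods have passed. Here $\bar c$ is the click rate under random exposure, and $\kappa$ is the ratio of the average segment's click volume to the smallest. The number of products does not enter. For every even $K$, a delay factor of order $\kappa$ is unavoidable in the worst case. The same policy gives every segment nearly $1/K$ of what its best personalized learner obtains, after a delay factor that depends on $\varepsilon$ alone. For fixed $K$ and known segment shares, the welfare guarantee extends to every known continuous, monotone, concave, and homogeneous function of segment click rates, which yields a bound on the dynamic price of fairness. It fails for utilitarian and egalitarian welfare when utilities are scaled by unknown best click rates.

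**Keywords:** Multiarmed Bandits; Algorithmic Fairness; Nash Social Welfare; Price of Fairness; Sparse Feedback; Instance Optimality.

## 1 Introduction

Featured positions on a website are scarce, and the products that compete for them rarely stay relevant for long. A firm that wants to share these positions fairly among consumer segments therefore works against a deadline. An allocation rule that becomes fair only after the assortment has turned over does little for the consumers it was meant to serve.

Take a fashion retailer with thousands of new items and a few clicks per thousand impressions. A small segment may click only a few hundred times in a season, so most of its click-through rates (CTRs) will never be estimated. The allocation that is fair under known preferences is then out of reach for every algorithm. What matters to the retailer is how much fairness can be delivered by a given date, and whether its policy comes close.

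Rombach, Li, and Liberali (2026) bring this issue into focus. Their ethical Thompson Sampling (TS) uses segment labels to learn, but chooses each product without the arriving consumer's label. They define a dynamic price of fairness (PoF) by comparing it with a learner that ignores segments. In their simulations, click losses appear early and minority gains appear late. They attribute part of this lag to a mismatch: segments count equally in the objective but supply unequal amounts of data. Their convergence theory leaves open whether the lag belongs to TS or to the problem itself.

We address this question by comparing the firm with every other learner, in each market and at each horizon. The benchmark is an *informed rival*. It knows the entire CTR matrix, lacks only the assignment of columns to products, and may personalize while it experiments. We call the factor by which the firm's horizon must exceed the rival's, in order to deliver nearly the same welfare, the *delay of fairness*. Under independent arrivals and stationary Bernoulli clicks, the worst case delay is governed by one observable number. This is the *click imbalance* $\kappa$, the average segment's click volume under random exposure divided by the smallest segment's click volume.

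The paper offers three contributions. First, we determine the delay of proportional fairness up to a logarithm in the number of segments $K$. One policy, which knows neither the CTRs, the segment shares, nor the horizon, attains a $1-\varepsilon$ fraction of every rival's expected welfare with delay $O_\varepsilon(\kappa\log 2K)$. This holds whenever the rival's horizon is long enough for random exposure to yield $K$ expected clicks, however large the catalog. For every even $K$, no policy improves on the order $\kappa$ in all markets. For fixed $K$ and known shares, the same upper bound holds for a broad class of known welfare functions, including those that trade clicks against equity.

Second, we show that a segment's basic entitlement is not subject to this delay. The same policy gives each segment nearly $1/K$ of the utility that its best personalized learner obtains, with a delay that depends only on $\varepsilon$. The share $1/K$ is the most that a common allocation can promise even under known preferences. Dividing the traffic among $K$ separate learners would also slow each of them by a factor $K$, and our result shows that this second loss is avoidable.

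Third, we locate a boundary of these guarantees. If utilities are scaled by each segment's unknown best CTR, utilitarian and egalitarian welfare can require a delay proportional to the number of products, even with two well balanced segments.

Section 2 discusses earlier work, and Section 3 defines the benchmarks. Section 4 describes the policy, and Section 5 states the results. Section 6 computes click imbalance for two datasets, and Section 7 concludes. All proofs are in Web Appendix A.

## 2 Literature Review

Three streams of research bear on our question. They concern fairness in bandits, learning with many arms, and algorithms for proportional allocation.

### 2.1 Fairness in Bandits

Hossain et al. (2021) and Jones et al. (2023) obtain regret of order $\sqrt T$ for the product of agents' utilities. For the geometric mean with $A$ arms and $K\ge2$ agents, Zhang et al. (2024) obtain regret $\widetilde O(A^{2/K}T^{(K-1)/K}+A)$ and show that the exponent of $T$ is tight. These bounds are additive, refer to full information, and grow with the catalog. They do not identify the welfare attainable while most of the catalog is unexplored.

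Baek and Farias (2021) use standalone learning as a reference point when dividing exploration costs among groups, in an asymptotic analysis where the group is observed before the decision. Sarkar et al. (2026) study a price of fairness across rounds, and Ling and Ziani (2026) show that group blindness can cause linear regret relative to group-aware recommendation. Our setting is that of Rombach et al. (2026), who extend the static PoF of Bertsimas et al. (2011) to learning. Relative to this stream, we provide multiplicative guarantees against all learners in each market, together with lower bounds on the delay.

### 2.2 Learning with Many Arms

Evaluating a learner on a random relabeling of a fixed instance follows Simchowitz et al. (2017) and Chen et al. (2017). Our Lemma 5 adapts the arm-swapping arguments of that literature. Katz-Samuels and Jamieson (2020), Zhao et al. (2023), and Pilliat (2025) find good arms without sampling every arm, with guarantees that carry logarithmic factors. Russo and Van Roy (2022) explain why TS can be slow in large catalogs.

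This work concerns one reward and one recommended arm. With several segments, the decision is a lottery, its value is nonlinear, and one segment's clicks can identify products that matter to another. The last effect is what makes click imbalance costly.

### 2.3 Algorithms for Proportional Allocation

Our policy combines known ideas. Weighting a reward by the inverse of its recipient's total underlies the algorithm of Cover (1984) and proportional fair scheduling (Kushner and Whiting 2004). Geometrically changing thresholds appear in Young (2001) and Badanidiyuru and Vondrák (2014). Playing an arm until a running score crosses a boundary is common with infinitely many arms (Berry et al. 1997; Chandrasekaran and Karp 2014; Chan and Hu 2018). The analysis also uses Lundberg's classical ruin bound and a deletion argument of the kind in Gärtner and Welzl (2001).

We add two ingredients. One is an accounting rule under which all segments share the same tests within one budget. The other is an upper bound on the nonlinear welfare of an arbitrary adaptive learner.

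## 3 Allocation Principles and Learning Benchmarks

### 3.1 Allocation Setting

There are $A$ products and $K$ segments with population shares $\pi_k>0$. The CTR matrix $P=\{p_{ka}\}\in[0,1]^{K\times A}$ has no zero row. We call $(\pi,P)$ a *market*.

**Assumption 1 (Stationary Clicks and Independent Arrivals).** *One consumer arrives in each period. Independently of the past, the consumer belongs to segment $k$ with probability $\pi_k$ and, if shown product $a$, clicks with probability $p_{ka}$.*

This assumption is maintained throughout. In period $T$, a *demographic-blind policy* chooses a lottery $\psi_T$ over products using only past observations and its own randomness. The consumer's label becomes available after the product is shown.

Write $U_k(\psi)=\sum_a\psi_ap_{ka}$ for segment utility and $C(\psi)=\sum_k\pi_kU_k(\psi)$ for expected clicks. Let

$$\bar p_k=\frac1A\sum_a p_{ka},\qquad c_a=\sum_k\pi_kp_{ka},\qquad \bar c=\sum_k\pi_k\bar p_k .$$

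**Definition 1 (Click Imbalance).** *The click imbalance of a market is*

$$\kappa=\frac{\bar c/K}{\min_k\pi_k\bar p_k}\ \ge 1. \tag{1}$$

### 3.2 Ethical Objectives

A *welfare function* is a nonzero map $W:\mathbb R_+^K\to\mathbb R_+$ that is continuous, nondecreasing, concave, and homogeneous of degree one. We abbreviate $W(U(\psi))$ to $W(\psi)$. Our main case is proportional welfare,

$$W_{\mathfrak P}(\psi)=\prod_{k=1}^K U_k(\psi)^{1/K}. \tag{2}$$

Rombach et al. (2026) divide $U_k$ by $\max_a p_{ka}$. This multiplies (2) by a constant in each market, so our results on $W_{\mathfrak P}$ apply equally to their scaled utilities. Utilitarian and egalitarian objectives with known scale factors are also welfare functions, as is $C$.

### 3.3 Informed Rivals

**Definition 2 (Informed Rival).** *The products are assigned to $A$ slots by a hidden, uniformly random bijection. An informed rival knows $\pi$, $P$, and $W$. In each of $t\ge1$ periods, it observes the consumer's segment, chooses a slot, and observes the click. It then announces a lottery over slots, which induces a lottery $\phi$ over products. We write $\mathrm{OPT}_W(t)$ for the supremum of $\mathbb E\,W(\phi)$ over informed rivals.*

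Every policy that treats the products symmetrically is such a rival, including ethical TS with identical priors and random tie-breaking. If $P$ is drawn from a prior that is invariant under relabeling products, the prior mean of $\mathrm{OPT}_W(t)$ also bounds the Bayes optimal policy.

A *personalized rival for segment $k$* is an informed rival that observes only the clicks of segment $k$ and announces a single slot. We denote the product in that slot by $\hat a$. Running a separate TS for each segment is one example.

## 4 Click Credit Model

### 4.1 Information Separation and Click Credits

The policy is built from a learning procedure in which clicks earn further exposure for the clicked product. The procedure takes an accuracy $\delta\in(0,10^{-3}]$, a scale $s>0$, and positive weights $w_k$ that sum to one. Unless stated otherwise, $w_k=1/K$. Set

$$\eta=\delta^3,\qquad L=\eta^{-3},\qquad \tau=\eta s .$$

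We treat the uniform lottery as an extra product $0$, with $p_{k0}=\bar p_k$, and write $\lambda_{ka}=\pi_kp_{ka}$.

From Step 2 onward, exposure is measured on an internal clock that ticks as a Poisson process of rate one. At each tick, the currently *active* product is shown to the next consumer. While $a$ is active, the clicks of the segments therefore form independent Poisson processes with rates $\lambda_{ka}$. The procedure has five steps.

(1) *Nomination.* Show uniformly random products to $\lceil\tau\rceil$ consumers. Record all clicked products, in order and with repetitions, in the *pooled sequence*. Record those clicked by segment $k$ in the *sequence of segment $k$*. Extend each sequence indefinitely with independent uniform products, and draw a further *random sequence* of such products. Let $a_k$ be the first entry in the sequence of segment $k$.

(2) *Calibration.* Activate product $0$ for time $\tau$, and let $n_k^0$ be the number of clicks of segment $k$. The segments in $H=\{k:n_k^0\ge L\}$ are *heard*. If $H$ is empty, go to Step 5.

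(3) *Shortlisting.* Let $M=\lfloor K\min_{k\in H}n_k^0/L\rfloor$. The shortlist $S_k$ of a heard segment contains product $0$, the first $M$ entries of the pooled sequence, the first $M$ entries of the random sequence, and the first $\lfloor n_k^0/L\rfloor$ entries of its own sequence.

(4) *Trials.* Start counters at $n_k=n_k^0$. Let $s_i=s(1+\eta)^{i-I}$, where $I\ge0$ is the least integer for which $s_0\le1$. In each pass $i=1,\dots,I$, give every shortlisted product $a$ one trial. The trial starts with credit

$$\frac{s_i}{\eta}\,\max_{k\in H:\,a\in S_k}\frac{w_k}{n_k^0}. \tag{3}$$

Product $a$ stays active, and its credit falls at unit rate, until the credit reaches zero. A click by a heard segment $k$ with $a\in S_k$ adds $s_iw_k/(n_k+1)$ to the credit and then raises $n_k$ by one. Other clicks are ignored.

(5) *Output.* Let $x_a$ be the total active time of $a$ in Steps 2 and 4. Let $X=\sum_ax_a$ and $\omega=\sum_{k\in H}w_k$. With $e_a$ denoting the point mass at $a$, output

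$$\hat\psi=\frac{x+s\sum_{k\notin H}w_ke_{a_k}}{X+(1-\omega)s}. \tag{4}$$

The product active at a tick is determined before the consumer's label is read, and labels are needed only for clicks. The procedure thus respects information separation. Its shortlists satisfy

$$\sum_{a}\ \max_{k\in H:\,a\in S_k}\frac{w_k}{n_k^0}\le\frac4L, \tag{5}$$

where the sum runs over shortlisted products. Indeed, product $0$, the pooled entries, the random entries, and the segments' own entries each contribute at most $1/L$.

### 4.2 The Sequential Policy

Epoch $e=0,1,\dots$ consists of periods $2^e,\dots,2^{e+1}-1$. In each epoch, the *click credit policy* starts a fresh run of the procedure with $s=\delta^22^e$. With probability $\delta$, independently in each period, the consumer is assigned to this run. Otherwise the product is drawn from the output of the previous epoch. The uniform lottery is used if that output is unavailable, or if the consumer is assigned to a run that has finished. For a target accuracy $\varepsilon\in(0,1)$, we take $\delta=\varepsilon/1000$.

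## 5 Theoretical Analyses

We first show that the procedure does almost as well as a planner who knows the CTRs of the shortlisted products. We then show that no rival does much better than that planner. The remaining subsections treat individual segments, the dynamic PoF, and lower bounds.

### 5.1 Welfare Guarantees

Lemmas 1–3 hold for all positive weights and for all shortlists, determined by Steps 1 and 2, that contain product $0$ and satisfy (5). Let $\tilde\lambda_{ka}=\lambda_{ka}$ if $k\in H$ and $a\in S_k$, and let $\tilde\lambda_{ka}=0$ otherwise. With $n_k^i$ denoting the counter after pass $i$, define

$$G_a^i=\sum_{k\in H}\frac{w_k\tilde\lambda_{ka}}{n_k^i}.$$

This is the marginal contribution of product $a$ to the weighted sum of log click counts.

**Lemma 1 (Trial Certificate).** *The procedure terminates almost surely. For every product $a$ and $0\le i\le I$,*

$$\mathbb E\big[(s_iG_a^i-1)^+\,\big|\,\text{Steps 1–3}\big]\le2\eta .$$

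Web Appendix A.1 gives the proof. A product whose marginal contribution exceeds the threshold earns credit faster than it spends it, so its trial is unlikely to end. The next lemma shows that the trials nevertheless fit within one budget. For $k\in H$, let $\Lambda_k=\sum_ax_a\tilde\lambda_{ka}$ and $\xi_k=\log^+(n_k^I/\Lambda_k)$. For $k\notin H$, let $\xi_k=0$.

**Lemma 2 (Shared Budget).** *Conditional on Step 1, $\mathbb E\,\xi_k\le\eta$ for every $k$, and*

$$\Pr\big(X>(\omega+\delta)s\big)\le52\delta .$$

The proof appears in Web Appendix A.2. Neither the number of segments nor the number of products enters these bounds.

**Lemma 3 (Optimality on the Shortlist).** *Fix a segment $k$, and let a lottery $\phi$ on $\{0,\dots,A\}$ and a product $a$ be determined by Steps 1–3. Conditional on Step 1, each of the following statements holds with probability at least $1-53\delta$.*

1. *$X\le(1+\delta)s$, and if all segments are heard and every shortlist contains the support of $\phi$, then $\prod_lU_l(\hat\psi)^{w_l}\ge e^{-3\delta}\prod_lU_l(\phi)^{w_l}$.*
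2. *$X\le(1+\delta)s$, and if either $k\in H$ and $a\in S_k$, or $k\notin H$ and $a=a_k$, then $U_k(\hat\psi)\ge e^{-3\delta}w_kp_{ka}$.*

See Web Appendix A.3. We now turn to the rivals. For a set $S$ of products, let $F(S)$ be the largest value of $W$ over lotteries on $S\cup\{0\}$. Let $Y_1,Y_2,\dots$ be independent draws from

$$\nu_a=\frac12\Big(\frac{c_a}{A\bar c}+\frac1A\Big),$$

so that each draw is equally likely to be a product clicked under random exposure or a uniformly random product. Define the *shortlist curve* $\mathcal V_W(m)=\mathbb E\,F(\{Y_1,\dots,Y_m\})$.

**Lemma 4 (Shortlist Bound for All Learners).** *There is $\Gamma_0=O(\delta^{-5})$, depending only on $\delta$, such that for every market, welfare function $W$, and horizon $t$,*

$$\mathrm{OPT}_W(t)\le(1+10\delta)\,\mathcal V_W(m)\qquad\text{whenever } m\ge\Gamma_0(K+t\bar c)\log(2K).$$

Web Appendix A.4 contains the proof. Up to the stated factors, adaptivity, personalization, and knowledge of $P$ together are worth no more than full knowledge of one product per click. Combining Lemmas 3 and 4 gives our main result.

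**Theorem 1 (Delay of Proportional Fairness).** *For every $\varepsilon\in(0,1)$ there is $\Gamma=O(\varepsilon^{-19})$, depending only on $\varepsilon$, such that in every market and for every $t\ge1$, the click credit policy satisfies*

$$\mathbb E\,W_{\mathfrak P}(\psi_T)\ge(1-\varepsilon)\,\mathrm{OPT}_{W_{\mathfrak P}}(t)\qquad\text{for all }T\ge\Gamma\,\kappa\log(2K)\Big(t+\frac K{\bar c}\Big). \tag{6}$$

The proof is in Web Appendix A.5. The guarantee has no additive welfare error and requires no exploration assumption. The term $K/\bar c$ is the time that random exposure takes to produce $K$ expected clicks.

TS with Beta priors has no such property, even with one segment. If the catalog is replicated many times while $T$ stays fixed, the largest posterior draw almost always belongs to an unseen product. TS then earns only the catalog average.

Varying the weights in Step 4 traces the Pareto frontier of the shortlist, which extends the result to other objectives.

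**Theorem 2 (Delay for General Welfare Functions).** *For every $K$ and $\varepsilon\in(0,1)$ there is a constant $\Gamma_K$, depending only on $K$ and $\varepsilon$, with the following property. Given a welfare function $W$ and the shares $\pi$, there is a demographic-blind policy such that for every CTR matrix and every $t\ge1$,*

$$\mathbb E\,W(\psi_T)\ge(1-\varepsilon)\,\mathrm{OPT}_W(t)\qquad\text{for all }T\ge\Gamma_K\,\kappa\,(t+1/\bar c).$$

Web Appendix A.6 constructs this policy. Its experiments do not depend on $W$, so the firm can change its ethical principle without collecting new data.

### 5.2 Fair Shares of Personalized Learning

Under known preferences, the proportional allocation gives each segment at least $1/K$ of its best CTR (see Bogomolnaia et al. 2005 on fair shares). To state a learning version of this guarantee, fix $k$ and a level $z>0$, and define

$$\alpha_0=\frac{|\{a:p_{ka}\ge z\}|}{A},\qquad \alpha_1=\frac{\sum_{a:\,p_{ka}\ge z}p_{ka}}{A\bar p_k},\qquad \beta=\frac{4t\lambda_{k0}}{\delta},$$

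where $a$ ranges over $1,\dots,A$. Note that $\alpha_0\le\alpha_1$.

**Lemma 5 (Limit of Personalized Search).** *Every personalized rival for segment $k$ with $t$ periods satisfies*

$$(1-\delta)\Pr(p_{k\hat a}\ge z)\le\min\{1,\alpha_0+\beta\alpha_1\}.$$

**Theorem 3 (Fair Shares at Constant Delay).** *The constant $\Gamma$ in Theorem 1 can be chosen so that the following also holds. In every market, for every segment $k$, every personalized rival for $k$ with $t\ge1$ periods, every $z>0$, and every $T\ge\Gamma t$, the click credit policy satisfies*

$$\Pr\Big(U_k(\psi_T)\ge\frac{(1-\varepsilon)z}{K}\Big)\ \ge\ (1-\varepsilon)\Pr(p_{k\hat a}\ge z). \tag{7}$$

Both proofs are in Web Appendix A.7. Integrating over $z$ gives $\mathbb E\,U_k(\psi_T)\ge(1-\varepsilon)^2\,\mathbb E\,p_{k\hat a}/K$. Inequality (7) is stronger, because it rules out serving one randomly selected segment and neglecting the rest. The factor $1/K$ cannot be raised when each segment clicks on a different single product.

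### 5.3 Dynamic Price of Fairness

Let $C_B=\max_ac_a$. Following Rombach et al. (2026), let $\mathrm{PoF}(T)$ be the fraction of expected cumulative clicks that a policy loses over $T$ periods relative to TS that ignores segments.

**Corollary 1 (Cost and Benefit over a Finite Horizon).** *Fix a click target $c>0$ and a welfare target $v>0$. Suppose that some informed rival, after $t$ periods, has $C(\phi)\ge c$ and $W(\phi)\ge v$ with probability at least $1-\varepsilon$. Then the policy of Theorem 2 for the welfare function $\min\{C/c,W/v\}$ satisfies*

$$\frac1T\sum_{r=1}^T\mathbb E\,W(\psi_r)\ge(1-3\varepsilon)v\qquad\text{and}\qquad \mathrm{PoF}(T)\le1-\frac c{C_B}+3\varepsilon$$

*for all $T\ge\Gamma_K\kappa(t+1/\bar c)/\varepsilon$.*

The short proof is in Web Appendix A.8. For fixed $K$ and $\varepsilon$, any combination of clicks and fairness that some learner can reliably reach is thus nearly delivered, at nearly its static price, after a delay of order $\kappa$.

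### 5.4 Unavoidable Delays

**Proposition 1 (Click Imbalance Forces Delay).** *There is an absolute constant $c_0>0$ with the following property. For every even $K$ and every $\kappa\ge1$, there are a finite family of markets with equal shares and imbalance $\kappa$, and a horizon $t\ge K/\bar c$, such that for every policy and every $T\le c_0\kappa t$, some market in the family has*

$$\mathbb E\,W_{\mathfrak P}(\psi_T)<\tfrac12\,\mathrm{OPT}_{W_{\mathfrak P}}(t).$$

In the construction of Web Appendix A.9, the rival recognizes the favorite product of the quiet segments from the clicks of the other segments. The firm must wait for the quiet segments themselves. For even $K$, fixed $\varepsilon\le1/2$, and horizons $t\ge K/\bar c$, the worst case delay therefore lies between constant multiples of $\kappa$ and $\kappa\log(2K)$.

The last result shows why Theorem 2 requires a known welfare function. Let $V_k(\psi)=U_k(\psi)/\max_ap_{ka}$.

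**Proposition 2 (Unknown Scales Force Unbounded Delay).** *Let the objective be $V_1+V_2$ or $\min\{V_1,V_2\}$. There is an absolute constant $t$ such that for every even $A\ge100$, every policy, and every $T\le A/100$, some market with two equally sized segments, $\kappa\le2$, and $\bar c\ge1/16$ has the following property. The policy's expected objective in period $T$ is less than $2/3$ of what an informed rival attains after $t$ periods.*

Web Appendix A.10 gives the proof. A product that no learner has time to find can determine a segment's scale, and hence the allocation that these two objectives favor.

## 6 Data Illustration

Click imbalance can be read from a randomized exposure experiment without estimating any product-level CTR. Table 1 computes it from the summary statistics that Rombach et al. (2026) report.

**Table 1: Approximate Click Imbalance in Two Datasets**

| Market | $K$ | $\bar c$ | $\kappa$ |
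|---|---|---|---|
| Yahoo, observed shares | 3 | 3.3% | 1.6 |
| Yahoo, minority share of 1% | 3 | 3.0% | 17 |
| ZOZO, three segments | 3 | 0.34% | 2.9 |
| ZOZO, four segments | 4 | 0.34% | 100 |

*Notes:* Reported mean CTRs stand in for $\bar p_k$. The last row uses the smallest segment's 12 clicks out of roughly 4,700.

The two configurations with large $\kappa$ are among those in which that study finds limited benefits for the smallest segment. This comparison is descriptive. The constants in our theorems are too large to predict performance at the horizons of these datasets, and we report no simulations.

## 7 Conclusion

This paper measures how long a firm must wait to deliver the fairness that any learner could have delivered. For proportional welfare under Assumption 1, the worst case delay is proportional to click imbalance, up to a logarithm in the number of segments and apart from a start-up period. It does not grow with the catalog. Each segment's fair share of personalized learning arrives after a delay that is also free of the imbalance and of the number of segments.

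Two implications for practice follow. First, segment definitions affect the speed of learning as well as the meaning of fairness, since separating out a group with few clicks can raise $\kappa$ sharply. Second, the scaling of utilities matters. Utilitarian and egalitarian objectives admit a catalog-free delay when their scales are fixed in advance, and can lose it when the scales are unknown best CTRs.

The analysis has several limitations. The constants are large, our bound on $\Gamma_K$ grows rapidly with $K$, and we do not know whether the factor $\log(2K)$ in Theorem 1 is necessary. The benchmark describes a cold start, so it excludes rivals that can recognize products from their attributes. The policy reads labels only after clicks, but it offers no formal privacy guarantee. Sharper constants, product attributes, and changing preferences are natural subjects for further work.

## References

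Badanidiyuru, Ashwinkumar and Jan Vondrák (2014), 'Fast algorithms for maximizing submodular functions', *ACM-SIAM Symposium on Discrete Algorithms*.

Baek, Jackie and Vivek Farias (2021), 'Fair exploration via axiomatic bargaining', *Advances in Neural Information Processing Systems* **34**.

Berry, Donald A., Robert W. Chen, Alan Zame, David C. Heath and Larry A. Shepp (1997), 'Bandit problems with infinitely many arms', *Annals of Statistics* **25**(5), 2103–2116.

Bertsimas, Dimitris, Vivek F. Farias and Nikolaos Trichakis (2011), 'The price of fairness', *Operations Research* **59**(1), 17–31.

Bogomolnaia, Anna, Hervé Moulin and Richard Stong (2005), 'Collective choice under dichotomous preferences', *Journal of Economic Theory* **122**(2), 165–184.

Chan, Hock Peng and Shouri Hu (2018), 'Infinite arms bandit: Optimality via confidence bounds', arXiv:1805.11793.

Chandrasekaran, Karthekeyan and Richard Karp (2014), 'Finding a most biased coin with fewest flips', *Conference on Learning Theory*.

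Chen, Lijie, Jian Li and Mingda Qiao (2017), 'Nearly instance optimal sample complexity bounds for top-k arm selection', *International Conference on Artificial Intelligence and Statistics*.

Cover, Thomas M. (1984), 'An algorithm for maximizing expected log investment return', *IEEE Transactions on Information Theory* **30**(2), 369–373.

Gärtner, Bernd and Emo Welzl (2001), 'A simple sampling lemma: Analysis and applications in geometric optimization', *Discrete & Computational Geometry* **25**(4), 569–590.

Hossain, Safwan, Evi Micha and Nisarg Shah (2021), 'Fair algorithms for multi-agent multi-armed bandits', *Advances in Neural Information Processing Systems* **34**.

Jones, Matthew, Huy Lê Nguyen and Thy Nguyen (2023), 'An efficient algorithm for fair multi-agent multi-armed bandit with low regret', *AAAI Conference on Artificial Intelligence*.

Katz-Samuels, Julian and Kevin Jamieson (2020), 'The true sample complexity of identifying good arms', *International Conference on Artificial Intelligence and Statistics*.

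Kushner, Harold J. and Philip A. Whiting (2004), 'Convergence of proportional-fair sharing algorithms under general conditions', *IEEE Transactions on Wireless Communications* **3**(4), 1250–1259.

Ling, Christine and Juba Ziani (2026), 'Fair recommender systems for intersecting groups', arXiv:2610.40936.

Pilliat, Emmanuel (2025), 'Adaptive algorithms for infinitely many-armed bandits: A unified framework', arXiv:2510.27319.

Rombach, Bob, Yang Li and Gui Liberali (2026), 'Ethical Thompson Sampling for marketing resource allocation', working paper, November 21.

Russo, Daniel and Benjamin Van Roy (2022), 'Satisficing in time-sensitive bandit learning', *Mathematics of Operations Research* **47**(4), 2815–2839.

Sarkar, Dhruv, Soumyadeep Dutta and Sayak Ray Chowdhury (2026), 'Price of fairness in bandits: A tight minimax characterization', arXiv:2607.13402.

Simchowitz, Max, Kevin Jamieson and Benjamin Recht (2017), 'The simulator: Understanding adaptive sampling in the moderate-confidence regime', *Conference on Learning Theory*.

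Young, Neal E. (2001), 'Sequential and parallel algorithms for mixed packing and covering', *IEEE Symposium on Foundations of Computer Science*.

Zhang, Mengxiao, Ramiro Deo-Campo Vuong and Haipeng Luo (2024), 'No-regret learning for fair multi-agent social welfare optimization', arXiv:2405.20678.

Zhao, Yao, Connor Stephens, Csaba Szepesvári and Kwang-Sung Jun (2023), 'Revisiting simple regret: Fast rates for returning a good arm', *International Conference on Machine Learning*.

## Web Appendix A: Proof of Theoretical Results

Logarithms are natural. We repeatedly use the Chernoff bound that a binomial or Poisson variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

### A.1 Proof of Lemma 1

*Proof.* After $N$ clicks, a trial has earned at most $s\log(1+N)$ in credit. The number of ticks grows linearly in clock time almost surely, so every trial ends. There are finitely many trials.

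For $i=0$, we have $s_0G_a^0\le1$. For a product on no shortlist, $G_a^i=0$. It remains to consider the trial of a shortlisted product $a$ in a pass $i\ge1$.

Write its initial credit (3) as $h/\eta$ and its current credit as $Q$. A counted click of segment $k$ adds $h_k=s_iw_k/(n_k+1)\le h$. The earning rate $R=\sum_k\tilde\lambda_{ka}h_k$ never increases.

Fix $z>1$ and let $\gamma=(z-1)/h$. By concavity, $1-e^{-\gamma h_k}\ge(h_k/h)(1-e^{1-z})$. While $R\ge z$, the drift of $e^{-\gamma Q}$ is therefore

$$e^{-\gamma Q}\Big[\gamma-\sum_k\tilde\lambda_{ka}(1-e^{-\gamma h_k})\Big]\le\frac{e^{-\gamma Q}}h\big[ze^{1-z}-1\big]\le0 .$$

Stop this process when $R<z$ or $Q=0$. It is then a bounded supermartingale that starts at $e^{-(z-1)/\eta}$ and equals one if the trial ends with $R\ge z$. Hence, at the end of the trial, $\Pr(R\ge z)\le e^{-(z-1)/\eta}$ and $\mathbb E(R-1)^+\le\eta$.

The counters are at least $L$ and never fall, so $s_iG_a^i\le(1+1/L)R$. Thus $\mathbb E(s_iG_a^i-1)^+\le1/L+(1+1/L)\eta\le2\eta$. □

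### A.2 Proof of Lemma 2

*Proof.* All expectations are conditional on Step 1.

**Counter errors.** Count the clicks of segment $k$ from the start of Step 2, including in Step 4 only those that raise its counter. Let $n$ be the running count and $\Lambda$ its integrated intensity. On $\{k\in H\}$, their final values are $n_k^I$ and $\Lambda_k$.

For $v>0$, the process $\exp(vn-(e^v-1)\Lambda)$ is a nonnegative martingale that starts at one. If $\xi_k\ge v$, then $n_k^I\ge L$ and $\Lambda_k\le e^{-v}n_k^I$, so the martingale reaches $\exp(L(v-1+e^{-v}))$. Since $v-1+e^{-v}\ge\min\{v^2,v\}/3$, the maximal inequality gives

$$\mathbb E\,\xi_k\le\int_0^\infty\big(e^{-Lv^2/3}+e^{-Lv/3}\big)\,dv\le\frac2{\sqrt L}\le\eta .$$

Let $\Xi=\sum_kw_k\xi_k$, so that $\mathbb E\,\Xi\le\eta$.

**Accounting.** If $H$ is empty, then $X=\eta s\le\delta s$. Suppose that $\omega>0$, and let $\Phi_i=\sum_{k\in H}w_k\log n_k^i$.

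The length of a trial equals its initial credit plus its earned credit. By (5), the initial credits total at most $4\eta^2\sum_is_i\le8\eta s$. Since $1/(n+1)\le\log((n+1)/n)$, the credit earned in pass $i$ is at most $s_i(\Phi_i-\Phi_{i-1})$. Adding Step 2,

$$X\le9\eta s+\sum_{i=1}^Is_i(\Phi_i-\Phi_{i-1})=9\eta s+\int_0^s(\Phi_I-\Phi_{i(v)})\,dv. \tag{8}$$

Here $i(v)$ is the number of indices $i\in\{1,\dots,I\}$ with $s_i\le v$, and $s_{i(v)}\ge v/(1+\eta)$.

**Bounding the remaining growth.** Let $\phi^*$ maximize $\sum_{k\in H}w_k\log\sum_a\phi_a\tilde\lambda_{ka}$ over lotteries on $\{0,\dots,A\}$, and let $u_k^*=\sum_a\phi_a^*\tilde\lambda_{ka}>0$. These quantities are determined by Steps 1–3. By Lemma 1 and convexity, $Z_i=s_i\sum_a\phi_a^*G_a^i$ satisfies $\mathbb E(Z_i-1)^+\le2\eta$.

Because $x/X$ is a lottery, $\Phi_I\le\Xi+\sum_{k\in H}w_k\log(Xu_k^*)$. Using $\log r\le r-1$,

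$$\Phi_I-\Phi_i\le\Xi+\omega\log\frac X{\omega s_i}+\sum_{k\in H}w_k\log\frac{\omega s_iu_k^*}{n_k^i}\le\Xi+\omega\log\frac X{\omega s_i}+(Z_i-1)^+ .$$

Substitute this into (8), set $y=X/s$, and use $\frac1s\int_0^s\log(s/v)\,dv=1$. We obtain

$$y-\omega-\omega\log\frac y\omega\ \le\ D:=10\eta+\Xi+\frac1s\int_0^s(Z_{i(v)}-1)^+\,dv .$$

Taking $D=0$ when $H$ is empty, we have $D\ge0$ and $\mathbb E D\le13\eta$. If $y>\omega+\delta$, the left side equals $\int_0^{y-\omega}v/(\omega+v)\,dv\ge\delta^2/4$. Markov's inequality bounds the probability of this event by $52\eta/\delta^2=52\delta$. □

### A.3 Proof of Lemma 3

*Proof.* Outside an event of probability $52\delta$, both $X$ and the denominator of (4) are at most $(1+\delta)s$. In that case, every $k\in H$ has

$$\pi_kU_k(\hat\psi)\ge\frac{\Lambda_k}{(1+\delta)s}\ge e^{-\delta-\xi_k}\,\frac{n_k^I}s. \tag{9}$$

**Item 1.** By Lemmas 1 and 2 and Markov's inequality, $\Xi\le\delta$ and $s\sum_a\phi_aG_a^I\le1+\delta$ outside a further event of probability $3\delta^2\le\delta$. Under the stated condition, (9) and the weighted inequality of arithmetic and geometric means give

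$$\prod_l\Big(\frac{U_l(\phi)}{U_l(\hat\psi)}\Big)^{w_l}\le e^{\delta+\Xi}\,s\sum_l\frac{w_l\pi_lU_l(\phi)}{n_l^I}=e^{\delta+\Xi}\,s\sum_a\phi_aG_a^I\le e^{3\delta}.$$

**Item 2.** Likewise, $\xi_k\le\delta$ and $sG_a^I\le1+\delta$ outside a further event of probability $\delta$. If $k\in H$ and $a\in S_k$, then $n_k^I\ge e^{-\delta}sw_k\pi_kp_{ka}$, and (9) gives the claim. If $k\notin H$ and $a=a_k$, then (4) places mass at least $w_k/(1+\delta)$ on $a$. □

### A.4 Proof of Lemma 4

*Proof.* Let $b=t\bar c$. Define $f_n(S)=\mathbb E\,F(S\cup\{Y_1,\dots,Y_n\})$ for integers $n\ge0$, and $f_n(S)=0$ for $n<0$. These values are nondecreasing in $n$ and $S$.

The idea is to disclose the product in a slot as soon as the rival could have learned much about it. Each disclosure is then charged to a reserve of draws from $\nu$.

**Part 1: Small supports.** Since $p_{ka}\le A\bar p_k$, every lottery has welfare at most $AF(\emptyset)$.

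By monotonicity, the maximum that defines $F(S)$ is attained on the boundary of a polytope of utility vectors in $\mathbb R^K$. Carathéodory's theorem, applied in a supporting hyperplane, shows that at most $K$ products of $S$ are needed. Deleting a uniformly chosen one of $n+1$ draws therefore preserves the optimum with probability at least $1-K/(n+1)$. Hence

$$f_n(S)\ge\Big(1-\frac K{n+1}\Big)f_{n+1}(S)\qquad(n\ge0). \tag{10}$$

**Part 2: Products that are easy to find.** If $A<\delta^{-4}(1+b)$, let $B$ contain all products. Otherwise, let $B=\{a:tc_a>\delta A/6\}$. In both cases, $\nu_a\ge\delta^4/(2(1+b))$ for $a\in B$.

Let $m'=\lceil2\delta^{-4}(1+b)\log(K/\delta)\rceil$. Any set of at most $K$ products of $B$ appears within $m'$ fresh draws with probability at least $1-\delta$. By Part 1,

$$\mathcal V_W(n+m')\ge(1-\delta)f_n(B)\qquad(n\ge0). \tag{11}$$

In the first case, $\mathrm{OPT}_W(t)\le f_0(B)$, and (11) proves the lemma. Assume from now on that $A\ge\delta^{-4}(1+b)$. Then $|B|\le6b/\delta\le\delta A$.

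**Part 3: Opening slots.** It suffices to consider a deterministic rival. Let $k_r$ be the label in period $r$. The *load* of a slot is the sum of $\bar p_{k_r}$ over the periods in which it has been chosen.

At the start, *open* the slots that hold products of $B$, which means disclosing their products. Afterwards, open a slot as soon as it receives a click or its load exceeds $\delta$. The rival ignores these disclosures. Let $\mathcal F_r$ contain all observations and disclosures through period $r$, and let $O_r$ be the set of disclosed products.

Call time $r$ *regular* if the following three conditions hold:

- $\sum_{i\le r}\bar p_{k_i}\le\delta^2A$;
- $\sum_{i\le r}p_{k_ia}\le\delta A$ for every $a\notin B$;
- at most $\delta A$ clicks have occurred on slots that were closed when chosen.

At a regular time, at most $3\delta A$ slots are open. We claim that every closed slot $j$ and every product $a$ then satisfy

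$$\Pr(\text{slot }j\text{ holds }a\mid\mathcal F_r)\le\frac1{(1-5\delta)A}\le\frac2A. \tag{12}$$

The probability is zero for $a\in O_r$, so let $a\notin O_r$. Let $\mathcal L_j(a')$ be the product of $1-p_{k_ia'}$ over the periods $i\le r$ in which slot $j$ was chosen. An assignment $\sigma$ of the undisclosed products to the closed slots has posterior weight proportional to $\prod_{j'}\mathcal L_{j'}(\sigma(j'))$.

Take $\sigma$ with $\sigma(j)=a$, and exchange the contents of $j$ and a closed slot $j'$, allowing $j'=j$. All likelihoods are at most one, so the new weight is at least the old weight times $\mathcal L_j(\sigma(j'))\mathcal L_{j'}(a)$. Summing over closed slots,

$$\sum_{j'}\mathcal L_j(\sigma(j'))\mathcal L_{j'}(a)\ge(1-3\delta)A-\sum_{a'}\big(1-\mathcal L_j(a')\big)-\sum_{j'}\big(1-\mathcal L_{j'}(a)\big)\ge(1-5\delta)A .$$

The first subtracted sum is at most $A$ times the load of $j$, and the second is at most $\sum_{i\le r}p_{k_ia}$. The map from $(\sigma,j')$ to the new assignment is injective, because $j'$ is the new location of $a$. This proves (12).

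**Part 4: Irregular histories.** Suppose that adapted variables in $[0,1]$ have conditional means summing to at most $R/6$. The inequality $4^x\le1+3x$ on $[0,1]$ shows that their sum reaches $R$ with probability at most $4^{-R}e^{R/2}\le2^{-R}$.

Apply this to the three conditions, stopping at the first irregular time. The total conditional means are at most $b$, $tc_a$, and $2b$, where the last bound uses (12). Let $\mathcal E$ be the event that all times through $t$ are regular. Since $A\ge\delta^{-4}$ and $\delta\le10^{-3}$,

$$\Pr(\mathcal E^c)\le(A+2)2^{-\delta^2A}\le\delta/A .$$

On $\mathcal E$, inequality (12) shows that a closed slot has conditional expected utility at most $\bar p_k/(1-5\delta)$ for every segment $k$. Concavity, monotonicity, and homogeneity give $\mathbb E[W(\phi)\mid\mathcal F_t]\le F(O_t)/(1-5\delta)$. Therefore

$$\mathbb E\,W(\phi)\le\frac{\mathbb E[F(O_t)\mathbb I_{\mathcal E}]}{1-5\delta}+\delta F(\emptyset). \tag{13}$$

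**Part 5: A reserve of draws.** Let $\theta=400/\delta$, and let $Z$ have density $e^{-|z|}/2$. For real $y$, define

$$g_y(S)=\mathbb E\,f_{\lfloor y+\theta Z\rfloor}(S),\qquad \Delta_y(a)=g_y(S\cup\{a\})-g_y(S)\ge0 .$$

The derivative in $y$ is $g_y'(S)=\sum_{n\ge0}(f_n(S)-f_{n-1}(S))e^{-|n-y|/\theta}/(2\theta)$. Shifting $y$ by at most $250/\delta$ changes the density of $y+\theta Z$ by at most a factor $2$. The same is then true of $g'_y(S)$ and $\Delta_y(a)$.

For every integer $n$, we have $\sum_a\nu_af_n(S\cup\{a\})\le f_{n+1}(S)$. It follows that

$$\sum_a\nu_a\Delta_y(a)\le g_{y+1}(S)-g_y(S)\le2g_y'(S). \tag{14}$$

Let $\ell_r$ be the total load of the closed slots, and set

$$y_r=\theta\log\frac1\delta+\frac{160\,\bar c}\delta(t-r)+\frac{32}\delta\ell_r .$$

We show that $g_{y_r}(O_r)$, stopped at the first irregular time, is a supermartingale. Condition on $\mathcal F_r$ at a regular time $r<t$, and write $y=y_r$, $S=O_r$, and $D=g_y'(S)$.

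The next label $k$ is independent of the assignment and determines the chosen slot. Let $\chi=1$ if that slot is closed and this impression takes its load above $\delta$, and let $\chi=0$ otherwise. Then $y_{r+1}\le y+v$, where

$$v=\frac{32\bar p_k}\delta-\frac{160\,\bar c}\delta-32\chi,\qquad|v|\le\frac{250}\delta .$$

Since $g$ is nondecreasing in $y$, we may replace $y_{r+1}$ by $y+v$. The change in $y$ contributes

$$g_{y+v}(S)-g_y(S)\le D\max\{2v,v/2\}\le D\Big(\frac{64\bar p_k}\delta-\frac{80\,\bar c}\delta-16\chi\Big).$$

Disclosing a product $a$ contributes a further $\Delta_{y+v}(a)\le2\Delta_y(a)$. There are two cases.

- If $\chi=1$, then by (12), (14), and $1/A\le2\nu_a$, the expected further contribution given the label is at most $\sum_a(4/A)\Delta_y(a)\le16D$. This cancels the term $-16\chi D$.
- If $\chi=0$, a disclosure requires a click. Summing over such labels with weights $\pi_k$, and using $c_a/A\le2\bar c\,\nu_a$, the expected contribution is at most $\sum_a(4c_a/A)\Delta_y(a)\le16\,\bar cD$.

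The total expected change is at most $D\bar c\,(64/\delta-80/\delta+16)\le0$, as claimed.

Because $y_t\ge\theta\log(1/\delta)$, we have $g_{y_t}(O_t)\ge(1-\delta)F(O_t)$. Hence

$$\mathbb E[F(O_t)\mathbb I_{\mathcal E}]\le\frac{g_{y_0}(B)}{1-\delta}. \tag{15}$$

**Part 6: Conclusion.** Let $n=\lceil y_0+\theta\log(1/\delta)+4K\theta\rceil$. For $n'\ge n$, inequality (10) gives $f_{n'+1}(B)\le e^{1/(2\theta)}f_{n'}(B)$. Thus

$$g_{y_0}(B)\le f_n(B)\,\mathbb E\,e^{(Z-\log(1/\delta))^+/2}\le(1+\delta)f_n(B).$$

Combining this with (11), (13), and (15),

$$\mathbb E\,W(\phi)\le\Big[\frac{1+\delta}{(1-5\delta)(1-\delta)^2}+\delta\Big]\mathcal V_W(n+m')\le(1+10\delta)\mathcal V_W(n+m').$$

Finally, $n+m'=O(\delta^{-5})(K+b)\log(2K)$, and $\mathcal V_W$ is nondecreasing. □

### A.5 Proof of Theorem 1

*Proof.* The run whose output is used in period $T$ has $s\ge\delta^2T/4$ and $\tau\ge\delta^5T/4$. We take $\Gamma$ large enough that $s\ge1$.

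**Meeting the deadline.** Let the run act on an infinite stream of consumers, independent of the assignment coins. The number of consumers assigned to it during its epoch is binomial with mean $s/\delta$. By Chebyshev's inequality, this number is below $s/(2\delta)$ with probability at most $4\delta$.

If $X\le(1+\delta)s$, the run needs at most $\lceil\tau\rceil$ consumers plus the number of ticks in clock time $(1+\delta)s$. This total has mean at most $3s$, so it exceeds $s/(2\delta)$ with probability at most $6\delta$. Both bounds hold conditional on Step 1.

Thus, outside an additional event of probability $10\delta$, the bound $X\le(1+\delta)s$ implies

$$U_k(\psi_T)\ge(1-\delta)U_k(\hat\psi)\quad\text{for all }k. \tag{16}$$

**Length of the shortlist.** Take $\Gamma_0\ge2$ in Lemma 4, and let $m=\lceil\Gamma_0(K+t\bar c)\log(2K)\rceil$. By (1), $\lambda_{k0}\ge\bar c/(K\kappa)$. For a suitable $\Gamma=O(L\Gamma_0\delta^{-5})=O(\delta^{-19})$, the condition in (6) gives $\tau\lambda_{k0}\ge2Lm/K$ for every $k$.

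The Chernoff bound gives $\Pr(n_k^0<Lm/K)\le e^{-Lm/(4K)}\le\delta/K$. With probability at least $1-\delta$, independently of Step 1, all segments are therefore heard and $M\ge m$.

**Value of the shortlist.** Let $R$ consist of the first $m$ pooled entries and the first $m$ random entries. Step 1 yields at least $m$ clicks with probability at least $1-\delta$. Given the number of clicks, the clicked products are independent with distribution $c_a/(A\bar c)$.

A sample of $m$ draws from $\nu$ can be coupled to lie within $m$ draws from this distribution and $m$ uniform draws. Hence $\mathbb E\,F(R)\ge(1-\delta)\mathcal V_{W_{\mathfrak P}}(m)$.

Apply Item 1 of Lemma 3 to a lottery that attains $F(R)$, and then apply (16). Conditional on Step 1, we have $W_{\mathfrak P}(\psi_T)\ge(1-4\delta)F(R)$ with probability at least $1-64\delta$. By Lemma 4,

$$\mathbb E\,W_{\mathfrak P}(\psi_T)\ge\frac{(1-64\delta)(1-4\delta)(1-\delta)}{1+10\delta}\,\mathrm{OPT}_{W_{\mathfrak P}}(t)\ge(1-\varepsilon)\,\mathrm{OPT}_{W_{\mathfrak P}}(t).\qquad\square$$

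### A.6 Proof of Theorem 2

*Proof.* Let $\gamma=\varepsilon/10$ and $\zeta=\gamma^3/(8K)$. By compactness, there is a finite set $\mathcal W$ of positive weight vectors with the following property. For every weight vector $w^*$ with entries at least $\gamma/K$, some $w\in\mathcal W$ satisfies $|w_k-w_k^*|\le\zeta w_k^*$ for all $k$. Let $N=|\mathcal W|$, and take $\delta\le\zeta/3$ sufficiently small in terms of $K$ and $\varepsilon$.

**The policy.** Modify the click credit policy as follows.

- Use the scale $s=\delta^22^e/(2N)$, and perform Steps 1 and 2 once.
- Give every heard segment the same shortlist $S$. It contains product $0$ and the first $M=\lfloor\min_{k\in H}n_k^0/L\rfloor$ entries of the pooled and random sequences. Then (5) holds for all weights.
- For each $w\in\mathcal W$, perform Steps 4 and 5, starting from the same counters $n_k^0$, to obtain $\hat\psi^w$.
- Activate each $\hat\psi^w$ for time $s$. Estimate $U_k(\hat\psi^w)$ by the click count of segment $k$ divided by $s\pi_k$. Output the lottery with the highest estimated welfare.

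Let $m$ and $R$ be as in A.5. For sufficiently large $\Gamma_K$, we have $s\ge1$ and $\tau\lambda_{k0}\ge2Lm$ for every $k$. With probability at least $1-\delta$, all segments are then heard and $S\supseteq R$. Work on this event.

**One candidate is nearly optimal.** Let $\mathcal U$ be the polytope of utility vectors of lotteries on $S$. Let $u^*$ maximize

$$(1-\gamma)\log W(u)+\frac\gamma K\sum_k\log u_k$$

over $\mathcal U$. It is positive, because product $0$ gives a finite value. The optimality condition provides a supergradient $d$ of $W$ at $u^*$ such that $y_k=(1-\gamma)d_k/W(u^*)+\gamma/(Ku_k^*)$ satisfies $y\cdot u\le y\cdot u^*$ on $\mathcal U$.

Monotonicity and homogeneity imply $d\ge0$, $d\cdot u^*=W(u^*)$, and $d\cdot u\ge W(u)$. Hence $y\cdot u^*=1$ and $W(u^*)\ge(1-\gamma)F(S)$. The numbers $w_k^*=y_ku_k^*$ form a weight vector with entries at least $\gamma/K$. Choose $w\in\mathcal W$ close to $w^*$ as above.

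Apply Item 1 of Lemma 3 to all $N$ runs, using a lottery with utility vector $u^*$. Its conclusions all hold outside an event of probability $53N\delta$. The ratios $r_k=U_k(\hat\psi^w)/u_k^*$ then satisfy $\sum_kw_k\log r_k\ge-\zeta$. Because $\hat\psi^w$ is supported on $S$, they also satisfy $\sum_kw_kr_k\le1+\zeta$. Therefore

$$\sum_kw_k(r_k-1-\log r_k)\le2\zeta .$$

Every term is nonnegative and $w_k\ge\gamma/(2K)$, so $r_k-1-\log r_k\le\gamma^2/2$. Since $r-1-\log r\ge(1-r)^2/2$ for $r\le1$, we get $r_k\ge1-\gamma$. Thus $W(\hat\psi^w)\ge(1-\gamma)^2F(S)$.

**Selection.** Each candidate places mass at least $\tau/(2s)$ on product $0$, so every evaluation count has mean at least $L$. By Chebyshev's inequality, all estimates have relative error at most $\gamma$, except with probability $NK/(\gamma^2L)\le\delta$. Selection then loses at most a factor $(1-\gamma)/(1+\gamma)$.

The deadline argument of A.5 applies with $2Ns$ in place of $s$. All failure probabilities above are conditional on Step 1. As in A.5, we conclude that

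$$\mathbb E\,W(\psi_T)\ge(1-O(N\delta))\frac{(1-\gamma)^3}{1+\gamma}\,\mathrm{OPT}_W(t)\ge(1-\varepsilon)\,\mathrm{OPT}_W(t).\qquad\square$$

### A.7 Proofs of Lemma 5 and Theorem 3

*Proof of Lemma 5.* Generate each click by comparing an independent uniform variable with the relevant CTR. Fix distinct products $a$ and $a'$. Call a period *telling* if a consumer of segment $k$ is shown one of them and the uniform variable lies between $p_{ka}$ and $p_{ka'}$.

Exchange the slots of $a$ and $a'$, keeping all other randomness fixed. This preserves the distribution of the assignment. The two runs choose the same slots through the first telling period, and they announce the same slot if no period is telling.

Let $N_{a'}$ be the total number of impressions of $a'$ to segment $k$. By the exchange, $a$ and $a'$ receive the same expected number of such impressions through the first telling period, or through $t$ if there is none. This number is at most $\mathbb E N_{a'}$. Each impression is telling with probability $|p_{ka}-p_{ka'}|$. Hence

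$$\Pr(\hat a=a)\le\Pr(\hat a=a')+2|p_{ka}-p_{ka'}|\,\mathbb E N_{a'} ,$$

which also holds for $a'=a$. At least $(1-\delta)A$ products $a'$ have $p_{ka'}\le\bar p_k/\delta$. Summing over them, and using $\sum_{a'}\mathbb E N_{a'}\le\pi_kt$, gives

$$(1-\delta)A\Pr(\hat a=a)\le1+2\pi_kt\,(p_{ka}+\bar p_k/\delta).$$

Sum over the products with $p_{ka}\ge z$ and use $\alpha_0\le\alpha_1$ to obtain the lemma. □

*Proof of Theorem 3.* For $\Gamma\ge96\delta^{-17}$ and $T\ge\Gamma t$, we have $s\ge1$ and $\tau\lambda_{k0}\ge6L\beta/\delta^2$. Call a product *good* if $p_{ka}\ge z$, and let $q=\min\{1,\alpha_0+\beta\alpha_1\}$.

**Case 1: $\beta\le\delta$.** Segment $k$ clicks in Step 1 with probability at least $1-e^{-2\beta}\ge\beta$. Its first entry $a_k$ is good with probability $\alpha_1$ if it clicks, and with probability $\alpha_0\le\alpha_1$ otherwise. Hence $a_k$ is good with probability at least $(1-\beta)\alpha_0+\beta\alpha_1\ge(1-\delta)q$. The product $a_k$ always meets the condition in Item 2 of Lemma 3.

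**Case 2: $\beta>\delta$.** Let $m=\lceil2\beta/\delta^2\rceil$, so that $\tau\lambda_{k0}\ge2Lm$. Since $q\le(1+\beta)\alpha_1\le2\beta\alpha_1/\delta$, we have $m\alpha_1\ge q/\delta$.

Segment $k$ clicks at least $m$ times in Step 1 with probability at least $1-\delta$. In that event, its first $m$ entries include a good product with probability

$$1-(1-\alpha_1)^m\ge\frac{m\alpha_1}{1+m\alpha_1}\ge\frac q{\delta+q}\ge(1-\delta)q .$$

Independently of Step 1, $n_k^0\ge Lm$ with probability at least $1-\delta$. Segment $k$ is then heard, and these $m$ entries lie in $S_k$.

In both cases, Step 1 supplies a good product with probability at least $(1-\delta)^2q$. Conditional on any such outcome of Step 1, Item 2 of Lemma 3 and (16) give $U_k(\psi_T)\ge(1-4\delta)z/K$ with probability at least $1-64\delta$. Lemma 5 gives $q\ge(1-\delta)\Pr(p_{k\hat a}\ge z)$, and (7) follows. □

### A.8 Proof of Corollary 1

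*Proof.* The function $W'=\min\{C/c,W/v\}$ is a welfare function, and $\mathrm{OPT}_{W'}(t)\ge1-\varepsilon$. By Theorem 2, $\mathbb E\,W'(\psi_r)\ge(1-\varepsilon)^2$ in at least $(1-\varepsilon)T$ of the first $T$ periods. Average expected welfare and clicks are therefore at least $(1-3\varepsilon)v$ and $(1-3\varepsilon)c$.

A policy that ignores segments earns at most $C_B$ expected clicks per period, and $c\le C_B$. The bound on $\mathrm{PoF}(T)$ follows. □

### A.9 Proof of Proposition 1

*Proof.* Let $K=2J$, with equal shares, and divide $A=128J$ products into $J$ blocks of 128. Fix 128 distinct numbers in $[1/256,1/128]$.

For $j\le J$, *frequent* segment $j$ has these CTRs on block $j$ and zero elsewhere. Its mean CTR $\bar p$ lies in $[1/(256J),1/(128J)]$. The other $J$ segments are *quiet*. They have CTR $128q$ on one common product $a^*$ and CTR $q$ on all others.

Choose $q$ so that the mean CTR of a quiet segment is $\bar p/(2\kappa-1)$. The imbalance is then $\kappa$. Moreover, $q\le1/(128J\kappa)$ and $K/\bar c\le1024J^2$. The family consists of the $A$ choices of $a^*$. Let $t=DJ^2$, where $D\ge1024$ is a sufficiently large absolute even integer.

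**The rival.** The rival knows the block $j^*$ of $a^*$ and the CTR of frequent segment $j^*$ on $a^*$. It explores uniformly for $t/2$ periods. In each period, each product of block $j^*$ receives a click from that segment with probability at least $2^{-16}J^{-2}$. For large $D$, the rival finds all 128 slots of the block with probability at least $0.95$.

In the remaining periods, it shows these slots in turn to consumers of segment $j^*$, of whom $DJ/4$ arrive in expectation. The 128 CTRs are fixed and distinct. For large $D$, the rival thus identifies $a^*$ with overall probability at least $0.9$.

It places half of its lottery on that slot and spreads the rest uniformly. When it is correct, each frequent segment has utility at least $1/(512J)$ and each quiet segment has utility at least $64q$. With $\rho=\sqrt{q/(128J)}$, this gives $\mathrm{OPT}_{W_{\mathfrak P}}(t)\ge3.6\rho$.

**Any policy.** The geometric mean of the frequent segments' utilities is at most their arithmetic mean, which is at most $1/(128J)$. Hence $W_{\mathfrak P}(\psi)\le\rho\sqrt{1+127\psi_{a^*}}$.

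Draw $a^*$ uniformly, and couple the policy's run with its run in the market where the quiet segments have CTR $q$ on every product. That run is independent of $a^*$. For $T\le\kappa J^2$, the two runs differ with probability at most $127qT/A\le1/128$. Thus $\mathbb E\,\psi_{T,a^*}\le1/A+1/128\le1/64$.

By Jensen's inequality, the policy's expected welfare, averaged over the family, is at most $\sqrt3\rho<1.8\rho$. The proposition holds with $c_0=1/D$. □

### A.10 Proof of Proposition 2

*Proof.* Start from a market with two equally sized segments. Half of the products have CTR vector $(1/8,0)$, and half have $(0,1/8)$. Draw a product $a^*$ and a segment $k^*$ uniformly. Replace the CTRs of $a^*$ by $1$ for segment $k^*$ and $0$ for the other segment. Every resulting market has $\kappa\le2$ and $\bar c\ge1/16$, and both objectives are at most one.

**The rival.** The rival knows $k^*$. After an absolute constant number $t$ of uniform impressions, it has seen a click from each segment with probability at least $0.99$. It obtains $V_1+V_2=1$ from a slot clicked by the other segment. It obtains $\min\{V_1,V_2\}\ge1/9$ by placing mass $1/9$ on that slot and $8/9$ on a slot clicked by $k^*$. Its expected objectives are at least $0.99$ and $0.11$, respectively.

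**Any policy.** Couple the policy's run with its run in the starting market. They differ before period $T$ with probability at most $(T-1)/A$. The lottery of the starting run has expected mass $1/A$ on $a^*$. Let $x$ be its mass on products of the first type, which is independent of $k^*$.

Apart from the mass on $a^*$, its scaled utilities are at most $(x/8,\,1-x)$ if $k^*=1$, and at most $(x,\,(1-x)/8)$ if $k^*=2$. Averaging over $k^*$ and $a^*$, the policy's expected objectives are at most $9/16+T/A$ and $1/16+T/A$.

For $T\le A/100$, these values are less than $2/3$ of $0.99$ and $0.11$, respectively. For each objective, some market attains at most the average. □
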